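# Quantum Limits to Matching the Error Correlations of Robust Phase Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phase-tracking filter designed for the wrong model can be rated by the added noise that would give an optimal filter the same mean-square error. Roy, Berry, Petersen and Huntington suggested that this equivalence cannot be extended to two-time error correlations. We determine how far it extends for an Ornstein-Uhlenbeck phase in the steady state, with probes prepared independently of the phase. Whenever their Kalman or robust filter is mismatched, its error correlation in the linearized homodyne model cannot be reproduced by optimal filtering of any measurement of any state of finite mean photon flux $N$. Here optimal filtering includes both the conditional mean and the best linear filter. Up to an explicit threshold on the mismatch, the least discrepancy has exact order $N^{-2/3}$ for arbitrary light and $N^{-1/2}$ for classical light, and best linear filters attain these orders. Beyond the threshold it is bounded away from zero uniformly in $N$. For suboptimal *measurements* the equivalence does extend. Every optimally filtered measurement of classical light has the error correlation of optimally filtered linearized homodyne detection at the same flux, with added Gaussian phase noise and an all-pass element.

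## I. Introduction

Real-time estimation of an optical phase is a basic task in coherent communication and sensing. Adaptive homodyne tracking of a randomly varying phase has been demonstrated with coherent and squeezed light [1, 2]. The relaxation rate of the phase is seldom known exactly, so the filter in use is seldom optimal. Roy, Berry, Petersen and Huntington [3] designed a guaranteed-cost filter for this situation. They compared it with the nominal Kalman filter through an *effective noise power*, found by adding phase noise until the optimal filter has the mean-square error of the filter being rated.

That definition was motivated by a stronger equivalence for a constant phase. There, the average error distribution of any estimate is that of the canonical measurement on another state with the same photon-number distribution [4, 5]. Reference [3] therefore asked whether the two-time error correlations can also be matched. It found that added Ornstein-Uhlenbeck (OU) noise does not match them, and concluded that the constant-phase result appears not to generalize. This left open other noises, states and measurements, as well as approximate matching.

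The known quantum limits on tracking bound the size of the error. They include the waveform Cramér-Rao bound [6] and the stochastic Heisenberg limit [7]. Recently, Ref. [8] bounded arbitrary strategies with noisy probes by a white-noise model, and analysed how the level, bandwidth and delay of a linear sensor keep it from that bound. Such inequalities do not decide the matching problem, because they allow a better probe to be degraded to a larger error. What is needed is a description of the *shapes* that an optimal filter's error correlation can take. Related inverse questions have been studied for optimal regulators [9], and for economic forecasts by means of orthogonality conditions [10].

Here we give such a description and draw three consequences.

1. For classical light, optimally filtered measurements of every kind have the error correlations of a single family of linear Gaussian models (Theorem IV.1).
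2. For any light of finite mean flux, optimal filtering forces the sum rule (5.3). The mismatched filters of Ref. [3] violate it, which proves the suggested impossibility.
3. The least discrepancy is $\Theta(N^{-2/3})$ for arbitrary light and $\Theta(N^{-1/2})$ for classical light, unless the mismatch exceeds the threshold (7.3). In that case it does not tend to zero (Theorems VI.1 and VII.1).

The filters being imitated are analysed in the linearized model of Ref. [3]. The bounds for the schemes that imitate them need no linearization. The lower bounds cover conditional-mean and best linear filters alike, and the optical schemes that attain them use best linear filters.

Section II sets out the model. Section III describes the error correlations of optimal filters, and Section IV specializes to classical light. Section V gives the sum rule, and Section VI finds the least discrepancy for a rational filter. Section VII treats the Kalman and robust filters, and Section VIII concludes. The longer proofs are in the appendices.

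## II. Estimation Model

### A. System Model

The phase is the stationary real-valued OU process
$$\dot\phi=-\lambda\phi+\sqrt\kappa\,v ,\tag{2.1}$$
where $v$ is unit white Gaussian noise and $\lambda,\kappa>0$. Throughout, $\lambda$ is the *true* rate. The variance and spectrum of the phase are $V=\kappa/(2\lambda)$ and $S_\phi=\kappa/(\omega^2+\lambda^2)$.

Linearized adaptive homodyne detection of a coherent beam of flux $N$ gives the record
$$\theta=\phi+\sqrt R\,w,\qquad R=1/(4N),\tag{2.2}$$
where $w$ is an independent unit white Gaussian noise [3]. With $\beta=\sqrt{\lambda^2+4\kappa N}$, the Kalman filter for this record and its error correlation are
$$G_N(s)=\frac{\beta-\lambda}{s+\beta},\qquad C_N(\tau)=e_Ne^{-\beta|\tau|},\qquad e_N=\frac{\kappa}{\beta+\lambda}.\tag{2.3}$$

### B. General Trackers

A *tracker* consists of a probe, a measurement and an estimator. The probe is prepared independently of $\phi$, may be entangled with ancillas, and has mean flux at most $N$ at all times. A photon passing at time $t$ acquires the phase $\phi(t)$. The estimate $\hat\phi(t)\in\mathbb R$ comes from any measurement, adaptive or collective, of the ancillas and the light that has passed by time $t$.

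We require $(\phi,\hat\phi)$ to have finite, stationary second moments. Pulse trains are included by averaging over a uniformly random clock offset. We consider three classes:

- **qu:** arbitrary probes.
- **cl:** classical probes, meaning mixtures of products of a coherent beam and an ancilla state. This includes a coherent beam with independent phase noise of any law.
- **lin:** causal processing of the record (2.2) together with any auxiliary noise independent of $(\phi,w)$. This includes loss and added phase noise in the model of Ref. [3].

Write $\varepsilon=\phi-\hat\phi$ and $C(\tau)=\mathbb E[\varepsilon(t+\tau)\varepsilon(t)]$. We call a tracker **optimally filtered** if
$$\mathbb E[\varepsilon(t)\hat\phi(t')]=0\qquad\text{for all }t'\le t.\tag{2.4}$$
By the orthogonality principle, (2.4) holds for the conditional mean given the past of any record. It also holds for the best causal linear filter of any record.

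Quantum mechanics enters the lower bounds only through the next lemma, proved in Appendix A. Let $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$ denote the affinity of two laws. Let $P_x^t$ be the law of the estimates up to time $t$ when the phase history is $x$.

**Lemma II.1.** *If two continuous histories $x,y$ agree up to time $t_0\le t$, then*
$$1-\mathcal A(P_x^t,P_y^t)\le\begin{cases}N\int_{t_0}^t|x-y|\,dt' &\text{(qu)},\\[2pt] \frac N2\int_{t_0}^t(x-y)^2\,dt' &\text{(cl, lin)}.\end{cases}\tag{2.5}$$

The case $t_0=t$ expresses causality. It implies that the phase and estimates up to time $t$ are independent of the noise $v$ after $t$.

### C. The Matching Problem

Let $G$ be a real, stable, strictly proper rational filter applied to the record (2.2) at a fixed flux $|\alpha|^2$. Put $q=4\kappa|\alpha|^2$. Its error correlation $C_0$ has spectrum $S_\phi W$, where
$$W(\omega)=|1-G(i\omega)|^2+|G(i\omega)|^2\,\frac{\omega^2+\lambda^2}{q}.\tag{2.6}$$
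For each class $X$, define the least discrepancy
$$\Delta_X(N)=\inf\|C-C_0\|_\infty ,\tag{2.7}$$
with the infimum over the optimally filtered trackers of that class with flux at most $N$. It is nonincreasing in $N$, and $N$ may exceed $|\alpha|^2$.

## III. Error Correlations of Optimal Filters

Let $\mathcal H^\infty$ be the bounded analytic functions on $\operatorname{Re}s>0$ that are real on the real axis. We use two standard facts [11]. The first is Poisson's formula,
$$\int S_\phi(\omega)H(i\omega)\frac{d\omega}{2\pi}=VH(\lambda).\tag{3.1}$$
The second is a case of Smirnov's theorem. If $H(s)/(s+c)$ is in the Hardy space $H^2$ or $H^\infty$ for some $c>0$, and $H$ has bounded boundary values, then $H$ obeys the same bound in the half-plane.

For $H\in\mathcal H^\infty$, define
$$D_H(\tau)=\int S_\phi(1-H)e^{i\omega\tau}\frac{d\omega}{2\pi},\qquad C_H(\tau)=D_H(|\tau|).\tag{3.2}$$
Applying (3.1) to $(1-H(s))e^{s\tau}$ gives
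$$D_H(\tau)=V[1-H(\lambda)]e^{\lambda\tau}\qquad(\tau\le0).\tag{3.3}$$
Hence $C_H(\tau)=D_H(\tau)+D_H(-\tau)-D_H(0)e^{-\lambda|\tau|}$, and $C_H$ has spectrum
$$S_\phi\,[1+H(\lambda)-2\operatorname{Re}H(i\omega)].\tag{3.4}$$
Thus $C_H$ determines $H(\lambda)=1-C_H(0)/V$, then $\operatorname{Re}H$, and so $H$ itself.

Call $H\in\mathcal H^\infty$ **admissible** if
$$\|H\|_\infty^2\le H(\lambda).\tag{3.5}$$
Admissible functions have norm at most one, and their products are admissible.

**Lemma III.1.**

*(a) Every optimally filtered tracker has $C=C_H$ for a unique admissible $H$, called its response. With $\gamma=H(\lambda)$, the estimate has spectrum $\gamma S_\phi$, and its cross-spectrum with the phase is $HS_\phi$.*

*(b) For any admissible $F$, post-processing of that tracker gives an optimally filtered tracker with response $FH$.*

*(c) If $F$ and $H$ are admissible and $F$ is rational, then*
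$$\|C_{FH}-C_F\|_\infty\le\|F\|_1\,C_H(0),\tag{3.6}$$
*where $\|F\|_1$ is the total variation of the impulse response of $F$, regarded as a measure.*

*Proof.* (a) Put $\gamma=\mathbb E\hat\phi^2/V$. For $t'\le t$, Eq. (2.4) and causality give
$$\mathbb E[\hat\phi(t)\hat\phi(t')]=\mathbb E[\phi(t)\hat\phi(t')]=\gamma Ve^{-\lambda(t-t')}.\tag{3.7}$$
So $\hat\phi$ has spectrum $\gamma S_\phi$. The joint spectral measure is positive semidefinite. Therefore $X(\tau)=\mathbb E[\hat\phi(t+\tau)\phi(t)]$ has a spectral density $HS_\phi$ with $|H|^2\le\gamma$.

By (3.7), $\lambda X-X'$ vanishes for $\tau<0$. Its Fourier transform is $\kappa H/(\lambda+i\omega)\in L^2$. The Paley-Wiener theorem puts this transform in $H^2$, and Smirnov's theorem gives $H\in\mathcal H^\infty$. From $X(0)=\gamma V$ and (3.1) we get $H(\lambda)=\gamma$. Finally, for $\tau\ge0$, Eq. (2.4) gives $C(\tau)=\mathbb E[\varepsilon(t+\tau)\phi(t)]=D_H(\tau)$.

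(b) The case $F=0$ is trivial. Otherwise put $u=\sqrt{F(\lambda)}$ and $U=F/u$, so that $\|U\|_\infty\le1$ and $U(\lambda)=u$. Form the record
$$z=U\hat\phi+\nu,\tag{3.8}$$
where $\nu$ is independent stationary Gaussian noise of spectrum $\gamma S_\phi(1-|U|^2)$. Then $z$ has spectrum $\gamma S_\phi$. For $\tau\ge0$, causality and (3.1) give
$$\mathbb E[\phi(t+\tau)z(t)]=u\gamma Ve^{-\lambda\tau}=\mathbb E[uz(t+\tau)z(t)].$$
So $uz$ is the best causal linear estimate from $z$. Its response is $uUH=FH$.

(c) The spectrum (3.4) is nonnegative for admissible $H$. Together with (3.3), this gives $|D_H(\tau)|\le C_H(0)$ for all real $\tau$. By (3.2), $D_{FH}-D_F$ is the convolution of $D_H$ with the impulse response of $F$. ∎

## IV. Effective Noise Spectrum for Classical Light

**Theorem IV.1.** *At flux $N$, the error correlations of the optimally filtered trackers in the class* lin *are exactly the functions $C_{FG_N}$ with $F$ admissible. Every optimally filtered tracker in the class* cl *also has a correlation of this form. In both classes,*
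$$\|C-C_N\|_\infty\le\Big(1+\frac\lambda\beta\Big)\,[C(0)-e_N].\tag{4.1}$$

*Proof.* Appendix B shows that the response of such a tracker obeys
$$|H|^2(S_\phi+R)\le H(\lambda)S_\phi\quad\text{almost everywhere}.\tag{4.2}$$
The function $G_N$ satisfies (4.2) with equality. Hence $F=H/G_N$ satisfies $|F|^2\le F(\lambda)$ on the imaginary axis, and it is admissible by Smirnov's theorem. Conversely, Lemma III.1(b), applied to the Kalman filter, realizes every $FG_N$ in the class lin.

For (4.1), use (3.6) with $G_N$ as the rational factor. This gives $\|C-C_N\|_\infty\le C_F(0)(\beta-\lambda)/\beta$. The claim follows because
$$C(0)-e_N=VG_N(\lambda)[1-F(\lambda)]=\frac{\beta-\lambda}{\beta+\lambda}\,C_F(0).\qquad∎$$

To interpret the theorem, take $F\ne0$ and factor $U=F/\sqrt{F(\lambda)}$ as $U=BO$. Here $B$ is inner (all-pass) and $O$ is outer (minimum-phase). The record (3.8) is then $z=OG_N\,B(\theta+n)$, where $n$ is independent Gaussian noise with spectrum
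$$S_n=(S_\phi+R)\big(|U|^{-2}-1\big).\tag{4.3}$$
If $S_n$ is singular, $n$ is understood through its filtered version $\nu=UG_Nn$. The outer factor $OG_N$ loses no causal information.

At the level of two-time correlations, every optimally filtered measurement of classical light is therefore equivalent to homodyne detection with phase noise (4.3) and an all-pass element $B$, such as a delay. The flux is unchanged, and $C$ determines both $S_n$ and $B$ (up to sign). This is a second-order counterpart of the constant-phase result [4, 5].

## V. Sum Rule at Finite Photon Flux

For $\tau>0$, define
$$\sigma_\tau^2=V(1-e^{-2\lambda\tau}),\qquad\Gamma_\tau[C]=1-\frac{C(0)-e^{-\lambda\tau}C(\tau)}{\sigma_\tau^2}.\tag{5.1}$$
For an optimally filtered tracker, $\Gamma_\tau$ is the regression coefficient of the estimate on the fresh phase noise of the last interval $\tau$. A short interval holds few photons, so this coefficient must be small. Appendix C proves the following bound.

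**Theorem V.1.** *Consider an optimally filtered tracker of flux at most $N$. Put $\eta=2\sqrt\kappa\,N\tau^{3/2}$ in the class* qu, *and $\eta=\kappa N\tau^2$ in the classes* cl *and* lin. *If $\eta\le1$, then*
$$\Gamma_\tau[C]^2\le\psi(\eta):=\eta\,\big(6+4\ln(1/\eta)\big).\tag{5.2}$$
*In particular, $C$ has a right derivative at zero, and*
$$C'(0^+)=\lambda C(0)-\kappa.\tag{5.3}$$

Matching the mean-square error thus also fixes the initial slope of the correlation, whatever the state, measurement or added noise.

## VI. Least Discrepancy

We now apply these results to the filter $G$ of Section II C. Put $\gamma_0=1-C_0(0)/V$. The function $W$ is bounded, even and rational. Partial fractions therefore give a unique rational $H_0\in\mathcal H^\infty$ with
$$2\operatorname{Re}H_0(i\omega)=1+\gamma_0-W(\omega).\tag{6.1}$$
By (3.1), $H_0(\lambda)=\gamma_0$, and then (3.4) gives $C_0=C_{H_0}$. So $H_0$ is the response that an optimally filtered imitation would need. Write $p=H_0(\infty)$.

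**Theorem VI.1.** *Fix $G$, $\lambda$, $\kappa$ and $|\alpha|^2$.*

*(a) If $\|H_0\|_\infty^2>\gamma_0$, then $\inf_N\Delta_X(N)>0$ in all three classes.*

*(b) If $\|H_0\|_\infty^2\le\gamma_0$ and $p\neq0$, then $\Delta_X(N)>0$ for every finite $N$. As $N\to\infty$,*
$$\Delta_{\rm qu}=\Theta(N^{-2/3}),\qquad\Delta_{\rm cl}=\Theta(N^{-1/2}),\qquad\Delta_{\rm lin}=\Theta(N^{-1/2}).\tag{6.2}$$

*(c) If $\|H_0\|_\infty^2<\gamma_0$ and $p=0$, then $C_0$ is matched exactly in the class* lin *for all large $N$.*

*Proof.* (a) Suppose that $C_{H_j}\to C_0$ with each $H_j$ admissible. A subsequence converges weak-$*$ on the imaginary axis, and hence pointwise in the half-plane, to some $H\in\mathcal H^\infty$. The limit is admissible. Since $S_\phi$ is integrable, (3.2) gives $C_H=C_0$. Thus $H=H_0$, a contradiction.

(b) *Lower bounds.* The spectrum of $C_0$ is rational and behaves as $\kappa(1+\gamma_0-2p)/\omega^2$ at infinity. Hence
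$$C_0'(0^+)=-\tfrac\kappa2(1+\gamma_0-2p)=\lambda C_0(0)-\kappa+\kappa p.\tag{6.3}$$
It follows that $\Gamma_\tau[C_0]\to p$ as $\tau\to0$. Equation (5.1) also gives
$$\|C-C_0\|_\infty\ge V(1-e^{-\lambda\tau})\,\big|\Gamma_\tau[C]-\Gamma_\tau[C_0]\big|.$$

Choose $\eta_*\in(0,1]$ with $\psi(\eta_*)\le p^2/4$, and choose $\tau$ so that $\eta=\eta_*$. Then every optimally filtered tracker has $|\Gamma_\tau[C]|\le|p|/2$. As $N\to\infty$ we have $\tau\to0$, so $\Delta_X\ge(1-o(1))\kappa\tau|p|/4$. Explicitly,
$$\Delta_{\rm qu}\ge(1-o(1))\frac{|p|}4\Big(\frac{\eta_*\kappa}{2N}\Big)^{2/3},\qquad\Delta_{\rm cl},\,\Delta_{\rm lin}\ge(1-o(1))\frac{|p|}4\Big(\frac{\eta_*\kappa}{N}\Big)^{1/2}.\tag{6.4}$$
Positivity at every $N$ follows by monotonicity.

*Upper bounds.* Appendix D constructs optimally filtered trackers with mean-square error $O(N^{-2/3})$ in the class qu and $O(N^{-1/2})$ in the class cl. In the class lin, the Kalman filter has error $e_N=O(N^{-1/2})$.

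Let $H_1$ be the response of the relevant tracker. Since $H_0$ is admissible, Lemma III.1(b) gives a tracker of the same class and flux with response $H_0H_1$. By (3.6), its discrepancy is at most $\|H_0\|_1C_{H_1}(0)$.

(c) Here $|H_0|^2(\omega^2+\lambda^2)$ is bounded, and $\gamma_0-|H_0|^2$ has a positive lower bound. So $H_0$ satisfies (4.2) for large $N$. Then $H_0/G_N$ is admissible, and Theorem IV.1 applies. ∎

## VII. Kalman and Robust Filters

### A. Matching Threshold

In Ref. [3] the true rate is $\lambda=\lambda_0(1+\mu\delta)$, with $|\delta|\le1$ and $0\le\mu<1$. Both filters studied there have the form
$$G(s)=\frac{b-a}{s+b},\qquad b=\sqrt{a^2+q}.\tag{7.1}$$
The design rate is $a=\lambda_0$ for the Kalman filter and $a=\lambda_0(1-\mu)$ for the robust filter. With $g=(b-a)/(b+a)$, Eq. (2.6) becomes
$$W=1+g-\frac{q+g(b^2-\lambda^2)}{\omega^2+b^2}.$$
The average of $1/(\omega^2+b^2)$ with weight $S_\phi$ is $1/[b(b+\lambda)]$. Therefore
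$$\gamma_0=\frac{q}{b(b+\lambda)}-\frac{g\lambda}b,\qquad p=\frac{\gamma_0-g}2=\frac g{2b}\left[\frac{(b+a)^2}{b+\lambda}-(b+\lambda)\right].\tag{7.2}$$
In particular, $p$ has the sign of $a-\lambda$.

**Theorem VII.1.** *For the filter (7.1) with $a>0$ and $a\ne\lambda$, no optimally filtered tracker of finite flux has error correlation $C_0$. The orders (6.2) hold if*
$$\lambda^2p^2\le a^2\gamma_0.\tag{7.3}$$
*Otherwise $\inf_N\Delta_X(N)>0$ in all three classes. For fixed $a$ and $q$, condition (7.3) is equivalent to $\lambda\le\lambda_*$, for a unique finite $\lambda_*>a$.*

*Proof.* By (6.1), the only possible pole of $H_0$ is $-b$. Its values at $\lambda$ and $\infty$ then give
$$H_0=\frac{ps+c}{s+b},\qquad c=\gamma_0(b+\lambda)-p\lambda.$$
By (7.2), $c^2-p^2\lambda^2=\gamma_0(b+\lambda)(\gamma_0b+g\lambda)=\gamma_0q$. Consequently
$$\gamma_0-|H_0(i\omega)|^2=\frac{\gamma_0(\omega^2+a^2)-p^2(\omega^2+\lambda^2)}{\omega^2+b^2}.\tag{7.4}$$
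So $H_0$ is admissible exactly when both $p^2\le\gamma_0$ and (7.3) hold.

If $\lambda<a$, then $0<p<\gamma_0<1$, and both conditions hold. If $\lambda>a$, then (7.3) implies $p^2\le\gamma_0$. As $\lambda$ increases from $a$, the left side of (7.3) increases from zero without bound, while the right side decreases from $a^2g>0$. This gives $\lambda_*$. Since $p\neq0$, the rest is Theorem VI.1. ∎

For example, take the values of Ref. [3]: $\lambda_0=5.9\times10^4\,\mathrm s^{-1}$, $\kappa=1.9\times10^4\,\mathrm s^{-1}$ and $|\alpha|^2=10^6\,\mathrm s^{-1}$. The robust filter with $\mu=0.8$ has $\lambda_*\approx6.1\times10^4\,\mathrm s^{-1}$, corresponding to $\delta\approx0.04$. Over nearly half of its uncertainty interval, unlimited flux does not make the discrepancy tend to zero.

### B. Added Noise Alone

The construction in Theorem VI.1 may involve an all-pass element. Suppose instead that one only adds noise, as in Ref. [3], and applies the best linear filter to $\theta+n$. Let $n$ be independent and stationary, with a spectrum that is a constant plus an integrable function.

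**Corollary VII.2.** *If $a<\lambda$, the discrepancy of these schemes has a positive lower bound independent of the noise spectrum and the flux. This covers the robust filter whenever it is mismatched.*

*Proof.* Write $S_\phi+R+S_n=|\Psi|^2$ with $\Psi$ real and outer. Wiener's formula gives the response
$$H(s)=\frac{V}{\Psi(\lambda)\Psi(s)(s+\lambda)},$$
which is positive for real $s>0$. If the discrepancy could tend to zero, the proof of Theorem VI.1(a) would make $H_0$ a pointwise limit of such functions. This contradicts $H_0(\infty)=p<0$. ∎

### C. Matching at the Original Flux

**Corollary VII.3.** *Let $N=|\alpha|^2$. As $a\to\lambda$, uniformly over the optimally filtered trackers in* cl *or* lin *with $C(0)=C_0(0)$,*
$$\|C-C_0\|_\infty=L\,|a-\lambda|+O\big((a-\lambda)^2\big),$$
*where*
$$L=\kappa\,\sup_{\tau\ge0}\left|\frac{e^{-\lambda\tau}-e^{-\beta\tau}}q-\frac{\lambda\tau e^{-\beta\tau}}{\beta(\beta+\lambda)}\right|>0.\tag{7.5}$$

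*Proof.* For $a$ near $\lambda$, partial fractions give
$$C_0(\tau)=k\,e^{-\lambda|\tau|}+[C_0(0)-k]\,e^{-b|\tau|},\qquad k=V\frac{a^2-\lambda^2}{b^2-\lambda^2}.$$
The error $C_0(0)$ is smooth in $a$ and has its minimum $e_N$ at $a=\lambda$. At that point $k=0$, $\partial_ak=\kappa/q$ and $\partial_ab=\lambda/\beta$. Also, $\partial_a^2C_0(\tau)$ is bounded uniformly in $\tau$ for $a$ near $\lambda$. Thus $\|C_0-C_N\|_\infty=L|a-\lambda|+O((a-\lambda)^2)$. By (4.1), $\|C-C_N\|_\infty=O((a-\lambda)^2)$. ∎

To first order, no added noise that matches the mean-square error fits the correlations better than adding no noise at all.

### D. A Suboptimal Filter That Can Be Matched

Suboptimality alone does not prevent matching. Take $N=|\alpha|^2$, $q=15\lambda^2$ and $G=\frac{30}{19}\lambda/(s+\lambda)$. This filter has mean-square error $301V/361$, against the optimum $2V/5$. Equation (6.1) gives $H_0=\frac{120}{361}\lambda/(s+\lambda)$, so $p=0$.

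Now add Gaussian noise with the positive spectrum
$$S_n=R\left(\frac{345}{16}-\frac{15\lambda^2}{\omega^2+\lambda^2}\right).$$
Then $\Psi^2=361R/16$, and Wiener's formula returns exactly $H_0$. Both error processes are centred and Gaussian, so their entire laws agree.

## VIII. Conclusion

For a stationary OU phase and probes prepared independently of it, we have found how far the effective-noise equivalence of Ref. [3] extends. It extends to two-time correlations for every optimally filtered measurement of classical light, if the noise power is replaced by a noise spectrum and an all-pass element. It fails for the mismatched Kalman and robust filters at every finite flux. Up to the threshold (7.3), their least discrepancy follows the stochastic Heisenberg scaling for arbitrary light and the shot-noise scaling for classical light. Beyond the threshold it stays bounded away from zero.

Our constructions use the best linear filter for their records. In the linearized model this is also the conditional mean. We have not shown that conditional-mean filters attain the same orders in the exact optical model, although the lower bounds apply to them.

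## Appendix A: Distinguishability of Phase Histories

*Proof of Lemma II.1.* Put $h=y-x$. For any measurement, the affinity of the outcome laws is at least the modulus of the overlap of any two purifications.

For the class qu we use the mean-number argument of Ref. [7]. The two purified states differ by the unitary $e^{iZ}$, where $Z=\int_{t_0}^th(t')I(t')\,dt'$ and $I$ is the flux operator. The flux operators are nonnegative and commute with each other and with phase shifts. So the modulus of the overlap is at least
$$\langle\cos Z\rangle\ge1-\langle|Z|\rangle\ge1-N\int|h|.$$

For the class cl, reveal the component of the mixture to the receiver. This can only reduce the affinity. For a coherent amplitude $\alpha(t)$, the modulus of the overlap is
$$\exp\Big[-\int|\alpha|^2(1-\cos h)\Big]\ge1-\tfrac12\int|\alpha|^2h^2 .$$
Averaging over the mixture proves the claim.

For the class lin, the two Gaussian laws of $\theta$ have affinity $\exp(-\frac N2\int h^2)$. Processing cannot reduce it. ∎

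We also need the following known inequality [12]. If two laws have affinity $\mathcal A$, and a random variable $Y$ has means $m_1,m_2$ and standard deviations $s_1,s_2$ under them, then
$$\mathcal A\,|m_1-m_2|\le(s_1+s_2)\sqrt{1-\mathcal A^2}.\tag{A1}$$
To see this, let $f_1,f_2$ be the square roots of the densities. Then
$$(m_2-m_1)\mathcal A=\langle f_2,(Y-m_1)f_1\rangle-\langle(Y-m_2)f_2,f_1\rangle .$$
The vector $(Y-m_j)f_j$ has norm $s_j$ and is orthogonal to $f_j$. The component of the other unit vector orthogonal to $f_j$ has norm $\sqrt{1-\mathcal A^2}$.

## Appendix B: Proof of the Spectral Bound

Inequality (4.2) is a form of the waveform Cramér-Rao bound [6]. We derive it from Lemma II.1, so that no regularity of the measurement has to be assumed.

Let $Y=\sum_jc_j\hat\phi(t_j)$ be a finite real combination, and put $f(\omega)=\sum_jc_je^{i\omega t_j}$. Let $m(x)$ and $s(x)$ be the mean and standard deviation of $Y$ given the history $x$. The variables $Y$ and $m(\phi)$ have the same projection on the closed linear span of $\phi$. Lemma III.1(a) therefore gives
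$$\gamma\int|f|^2S_\phi\frac{d\omega}{2\pi}=\mathbb E\,m(\phi)^2+\mathbb E\,s(\phi)^2\ge\int|fH|^2S_\phi\frac{d\omega}{2\pi}+\mathbb E\,s(\phi)^2.\tag{B1}$$

Let $h$ be real, smooth and compactly supported, with Fourier transform $\tilde h$. Since $\int|\tilde h|^2/S_\phi<\infty$, there is a Gaussian variable $Z_h$ in the closed linear span of $\phi$ with $\mathbb E[\phi(t)Z_h]=h(t)$. By the Cameron-Martin formula, the law of $\phi+rh$ has density
$$\ell_r=\exp\big(rZ_h-\tfrac12r^2\,\mathbb EZ_h^2\big)$$
relative to that of $\phi$. Moreover $(\ell_r-1)/r\to Z_h$ in $L^2$.

For small $r>0$, Eqs. (2.5) and (A1) give, almost surely,
$$|m(\phi+rh)-m(\phi)|\le[s(\phi+rh)+s(\phi)]\,\frac{r\sqrt N\|h\|_2}{1-r^2N\|h\|_2^2/2}.$$
Take expectations, divide by $r$ and let $r\to0$. The result is
$$\left|\int fH\tilde h\,\frac{d\omega}{2\pi}\right|=|\mathbb E[m(\phi)Z_h]|\le2\sqrt N\,\|h\|_2\,\mathbb E\,s(\phi).$$
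The functions $h$ are dense in real $L^2$, so $R\int|fH|^2\,d\omega/2\pi\le\mathbb E\,s(\phi)^2$. Taking $f=1$ shows that $H\in L^2$.

By (B1), the even integrable function $\gamma S_\phi-|H|^2(S_\phi+R)$ has a nonnegative integral against every $|f|^2$. Its Fourier transform is thus positive definite. By Bochner's theorem the function is nonnegative almost everywhere, which is (4.2). ∎

## Appendix C: Proof of the Sum Rule

Define the increments
$$\xi=\phi(\tau)-e^{-\lambda\tau}\phi(0),\qquad Y=\hat\phi(\tau)-e^{-\lambda\tau}\hat\phi(0).$$
The variable $\xi$ is centred Gaussian with variance $\sigma_\tau^2$, and is independent of $\hat\phi(0)$. Equation (2.4) gives $\mathbb E[\varepsilon(\tau)\xi]=C(0)-e^{-\lambda\tau}C(\tau)$. Using (3.7) as well,
$$\mathbb E[Y\xi]=\sigma_\tau^2\,\Gamma_\tau[C],\qquad\mathbb EY^2=\gamma\sigma_\tau^2\le\sigma_\tau^2.\tag{C1}$$

We first show that $Y$ and $\xi$ are nearly independent. Let $\phi'$ agree with $\phi$ up to time zero and be driven by independent noise afterwards. Then $\mathbb E[\phi(t)-\phi'(t)]^2\le2\kappa t$ for $t\ge0$. In each class, Lemma II.1 gives
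$$\mathbb E\,\mathcal A(P_\phi^\tau,P_{\phi'}^\tau)\ge1-\eta/2 .$$
If the tracker is run on $\phi'$, then $Y$ keeps its law and becomes independent of $\xi$. Hence the joint law of $(Y,\xi)$ has affinity at least $1-\eta/2$ with the product of its marginals.

Let $\mathcal A_Y$ be the affinity between the conditional law of $\xi$ given $Y$ and its unconditional law. We have shown that $\mathbb E\mathcal A_Y\ge1-\eta/2$. So $\chi=1-\mathcal A_Y^2$ satisfies $0\le\chi\le1$ and $\mathbb E\chi\le\eta$.

Let $m$ and $s$ be the conditional mean and standard deviation of $\xi$ given $Y$. By (A1),
$$m^2=\mathcal A_Y^2m^2+\chi m^2\le\chi\,[(s+\sigma_\tau)^2+m^2]\le2\chi\,\big(\mathbb E[\xi^2|Y]+\sigma_\tau^2\big).$$
The Gaussian tail bound $\Pr(\xi^2>x\sigma_\tau^2)\le e^{-x/2}$ gives, for every $x\ge0$,
$$\mathbb E[\chi\xi^2]\le\sigma_\tau^2\,(\eta x+2e^{-x/2}).$$
Taking $x=2\ln(1/\eta)$ yields $\mathbb Em^2\le\sigma_\tau^2\psi(\eta)$.

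Since $\mathbb E[Y\xi]=\mathbb E[Ym]$, the Cauchy-Schwarz inequality and (C1) prove (5.2). Thus $\Gamma_\tau[C]\to0$ as $\tau\to0$. By (5.1), $C(\tau)=e^{\lambda\tau}[C(0)-\kappa\tau+o(\tau)]$, which is (5.3). ∎

## Appendix D: Pulsed Trackers

We use pulsed sampling as in Ref. [7]. That work estimates the phase by noncausal interpolation. We need a causal estimate of the unwrapped phase, so the $2\pi$ ambiguity must also be resolved.

Fix the unit of time and let $T$ be small. Constants may depend on $\kappa$ and $\lambda$. Send pulses at times $t_k=(k+\vartheta)T$, with $\vartheta$ uniform on $[0,1)$. We arrange that the outcomes are $\phi(t_k)+\zeta_k$ modulo $2\pi$. The errors $\zeta_k\in[-\pi,\pi]$ are independent of $\phi$ and of each other, and satisfy
$$\mathbb E\zeta_k^8=O(T^4).\tag{D1}$$

*Classical pulses.* Heterodyne a coherent pulse of amplitude $T^{-1/2}$. Then $\zeta=\arg(1+\sqrt TZ)$, with $Z$ a standard complex Gaussian variable. Since $|\zeta|\le\pi\sqrt T|Z|$, (D1) holds. The flux is $T^{-2}$.

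*Nonclassical pulses.* Put $J=\lceil T^{-1/2}\rceil$. Take Fock amplitudes proportional to the coefficients of $(1+z+\dots+z^{J-1})^5$, and measure the canonical phase. The error density is a Jackson kernel, proportional to
$$\left|\frac{\sin(J\zeta/2)}{\sin(\zeta/2)}\right|^{10}.$$
The modulus of the ratio is at most $\min(J,\pi/|\zeta|)$, and is at least $2J/\pi$ for $|\zeta|\le\pi/J$. So the kernel has integral at least a constant times $J^9$, while its integral against $\zeta^8$ is $O(J)$. This proves (D1). Each pulse has at most $5(J-1)$ photons, so the flux is at most $5T^{-3/2}$.

*Estimator.* At time $t$, take the latest $M=\lceil T^{-2}\rceil$ outcomes. Lift them to real numbers whose successive differences and whose mean all lie in $[-\pi,\pi)$. Output the last lifted value, clipped to $[-T^{-1/2},T^{-1/2}]$.

Let $t_j$ be the last sampling time. Consider the event that, within this window:

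1. every $|\zeta_k|<1$;
2. every $|\phi(t_k)-\phi(t_{k-1})|<1$;
3. the mean of the $\phi(t_k)$ has modulus less than $2$;
4. $|\phi(t_j)|<T^{-1/2}-1$.

Since $3<\pi$, the output on this event is exactly $\phi(t_j)+\zeta_j$. This event therefore contributes $O(T)$ to the mean-square error.

By (D1), condition 1 fails with probability $O(MT^4)=O(T^2)$. The increments in condition 2 have variance at most $\kappa T$. The mean in condition 3 has variance at most $2V/[M(1-e^{-\lambda T})]=O(T)$. Gaussian tail bounds show that conditions 2 to 4 fail with total probability $O(Me^{-c/T})$, for some $c>0$.

The overall failure probability is thus $r=O(T^2)$. By clipping and the Cauchy-Schwarz inequality, failures contribute at most
$$2r/T+2\sqrt{3r}\,V=O(T)$$
to the mean-square error.

Each output is a bounded function of finitely many outcomes, and $\phi$ is continuous. The same bound therefore holds for sufficiently short pulses of positive duration.

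Finally, replace the output at time $t$ by the projection of $\phi(t)$ on the closed linear span of the outputs up to $t$. This preserves stationarity, enforces (2.4) and does not increase the error. Choosing $T=N^{-1/2}$ for classical pulses, or $T=(5/N)^{2/3}$ for nonclassical pulses, gives the trackers used in Theorem VI.1. ∎
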